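\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bm,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\st}{\textnormal{s.t.}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\JP}{J^{\textup{PDR}}}
\newcommand{\Res}{\textup{Res}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defi}{Definition}

\begin{document}

\title{Piecewise Linear Decision Rules for Problems with Random Recourse\\ Can Require Doubly Exponentially Many Cells and Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many cells a piecewise linear decision rule needs to solve a two-stage linear problem with random recourse to a fixed accuracy. With a constant recourse matrix, exponentially many suffice. We show that with a random one the answer is doubly exponential, even under the assumption of complete recourse under linear decision rules introduced by Fan and Hanasusanto. Consider such problems with $S$ random parameters in the unit cube, at most $n\ge 30S$ recourse variables and constraints, integer matrix coefficients, and data and optimal recourse decisions bounded by $H\ge2$. The worst-case number $K^\star$ of cells needed for additive error $1/2$ satisfies
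\[
\left(\tfrac{n}{8S}\right)^{S+1}\log H\;\le\;\log K^\star\;\le\;\left(\tfrac{33n}{S}\right)^{S+1}\log (nH).
\]
The lower bound allows arbitrary measurable cells, while the upper bound uses a Voronoi grid. On the hard instances, feasible and accurate ReLU network policies must have exponential size. Finally, we give an instance on which the data-driven scheme of Fan and Hanasusanto, with its theoretical $\chi^2$ radius, returns the worst first-stage decision whenever its ambiguity set covers the true distribution, unless the sample size is doubly exponential in $S$. The sample average approximation solves this instance with probability $0.99$ from $150$ samples.
\end{abstract}

\section{Introduction}

In a two-stage problem, part of the decision is postponed until the uncertain parameters have been observed. The problem has \emph{random recourse} when the coefficients of the postponed decisions are themselves uncertain, as with random yields or asset returns. Fan and Hanasusanto \cite{FH} developed a distributionally robust optimization (DRO) scheme for this setting. They split the support into $K$ Voronoi cells, use one linear decision rule on each cell, and build an ambiguity set on the same cells from $N$ samples. The result is a copositive program of size polynomial in $K$. They give a finite-sample guarantee that its value bounds the true cost of its solution, and they stress that this guarantee avoids the curse of dimensionality. Such a guarantee is one-sided, however. It does not say how large $K$ and $N$ must be before the solution is good. The paper \cite{FH} also leaves open whether other partitions would perform better.

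When the recourse matrix is constant, the size of a good decision rule is well understood. An optimal policy needs at most one affine piece per basis \cite{GN,GW}, so exponentially many cells suffice at every accuracy. With a random recourse matrix, the pieces become rational functions; see \cite{QY} for a recent account. The equation $(1+\zeta)y=1$ shows that piecewise linear rules can then be infeasible for every $K$. In the analysis of its decomposition algorithm, the paper \cite{FH} excludes such examples by assuming \emph{complete recourse under linear decision rules}: a single linear rule increases the slack of all constraints at all realizations. One might expect this strong assumption to restore the behavior seen with a constant matrix.

We next recall the known bounds on the number of cells, most of which concern piecewise constant rules. The paper \cite{KMM} shows that such rules need not converge and gives a condition under which they do. The recent work \cite{RWH} obtains the rate $O(K^{-1/S})$ in dimension $S$ for Lipschitz data, compact recourse sets and strictly feasible second stages, with a constant that depends on the instance. On the negative side, polynomially many constant pieces can be little better than one \cite{EG}, and problems with binary recourse can need every second-stage solution \cite{HKW}; see also \cite{Kurtz}. All the lower bounds we know for problems where finitely many cells suffice are at most singly exponential in the size of the instance. They leave room for succinct rules, such as liftings \cite{GWK} and neural networks, which encode exponentially many pieces with few parameters.

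We show that the correct order of growth under random recourse is doubly exponential. Our contributions are the following.
\begin{enumerate}
\item We construct instances on the unit cube with $S$ random parameters, $4S+5$ recourse variables and coefficients in $\{0,\pm1,\pm2\}$. They have complete recourse under linear decision rules, and their recourse cost is identically zero. If the ambiguity set contains the uniform distribution, then every partition with fewer than $2^{(3^S-S)/2}/68$ cells leads to the worst first-stage decision (Corollary~\ref{cor:small}). For $S=6$ this threshold exceeds $10^{106}$. The same instances rule out piecewise polynomial rules of polynomial size, as well as ReLU networks and mixed-integer convex inner approximations of subexponential size (Theorems~\ref{thm:poly} and~\ref{thm:micp}).
\item We show that the same threshold applies to the number of samples in the scheme of \cite{FH}, when it uses its theoretical $\chi^2$ radius and covers the true distribution (Theorem~\ref{thm:samples}). This holds for every partition, including those chosen after seeing the data. Cells without samples, if there are any, are taken to carry no moment constraint.
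\item We prove a matching upper bound for instances with integer matrix coefficients and bounded optimal recourse (Theorem~\ref{thm:main}). For $n\ge30S$ variables and constraints and a bound $H\ge n$ on the data and the optimal recourse, the worst-case number of cells satisfies $\log K^\star=(\Theta(n/S))^{S+1}\log H$. At this scale no partition improves on a Voronoi grid. The main tool is a sharp bound on how close a strictly feasible parametric linear system can come to losing strict feasibility (Proposition~\ref{prop:margin}).
\end{enumerate}
These are worst-case results. The hard instances are extremely ill-conditioned on a set of very small probability, and Proposition~\ref{prop:grid} shows that ill-conditioning is necessary for such growth.

Several of our ingredients come from other areas. Repeated squaring is the mechanism of Khachiyan's example in semidefinite programming; see \cite{PT}. Towers of higher powers appear in stochastic games, where the paper \cite{HKLMT} pairs them with separation bounds. Our construction realizes such a tower with linear recourse constraints while keeping one linear rule strictly feasible, and it makes the gain of the tower outweigh the small probability of triggering it. The parity argument in Theorem~\ref{thm:micp} is the midpoint argument of \cite{LVZ}. Proposition~\ref{prop:margin} follows the method of deformations and resultants in \cite{Canny,JPT} and uses the height bound of \cite{Sombra}. The general bound of \cite{JPT} is doubly exponential in the total number of variables, and we use multilinearity to confine this dependence to $S$.

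Section~\ref{sec:model} sets up the model. Section~\ref{sec:lower} proves the lower bounds on the size of decision rules, and Section~\ref{sec:samples} transfers them to the sample size. Section~\ref{sec:upper} gives the upper bound, and Section~\ref{sec:conclusion} concludes. The proof of Proposition~\ref{prop:margin} is in Appendix~\ref{app}.

\subsection{Notation and terminology}
We write $[L]=\{1,\dots,L\}$ and use $\mathbf e$ for the all-ones vector. The symbols $\log$ and $\ln$ stand for the binary and the natural logarithm. The Lebesgue measure of a set $E$ is $|E|$, and the cardinality of a finite set $\A$ is $\#\A$. For a polynomial $P$, the norm $\|P\|_1$ is the sum of the absolute values of its coefficients. A \emph{partition} consists of finitely many disjoint Borel sets, called \emph{cells}, and all policies are Borel measurable. Numbered statements of \cite{FH} refer to its October 2021 version.

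\section{Two-stage DRO with Piecewise Decision Rules}
\label{sec:model}

We use the model of \cite{FH} with the support $\Xi\coloneqq\{\bm\xi=(\bm\zeta,1):\bm\zeta\in[0,1]^S\}$, and we write $\UU$ for the uniform distribution on $\Xi$. Given a nonempty set $\mathcal P$ of distributions on $\Xi$ and a risk level $\delta\in(0,1]$, the problem is
\begin{equation}
\label{eq:dro}
J^\star\coloneqq\inf_{\bm x\in\X}\ \bm c^\top\bm x+\sup_{\PP\in\mathcal P}\PP\text{-CVaR}_\delta[Z(\bm x,\bm\xi)].
\end{equation}
Here $\X$ is nonempty and compact, $\PP\text{-CVaR}_\delta[Z]=\inf_\theta\{\theta+\frac1\delta\EE_\PP[\max\{Z-\theta,0\}]\}$, and
\begin{equation}
\label{eq:recourse}
Z(\bm x,\bm\xi)\coloneqq\inf\left\{(\bm D\bm\xi)^\top\bm y:\ \bm y\in\RR^{N_2},\ \ (\bm W_\ell\bm\xi)^\top\bm y\ge\bm T_\ell(\bm x)^\top\bm\xi\ \ \forall\ell\in[L]\right\},
\end{equation}
with $\bm T_\ell$ affine. The \emph{recourse matrix} $\bm W(\bm\xi)\in\RR^{L\times N_2}$ has the rows $(\bm W_\ell\bm\xi)^\top$. A policy $\bm y(\cdot)$ is \emph{feasible for} $\bm x$ if $\bm y(\bm\xi)$ satisfies the constraints of \eqref{eq:recourse} for every $\bm\xi\in\Xi$.

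\subsection{The decision rule problem}
For a partition $\Xi_1,\dots,\Xi_K$ of $\Xi$, the piecewise decision rule (PDR) problem is
\begin{equation}
\label{eq:pdr}
\begin{array}{ccl}
\JP\coloneqq&\inf&\displaystyle\bm c^\top\bm x+\theta+\frac1\delta\sup_{\PP\in\mathcal P}\EE_\PP[\tau(\bm\xi)]\\[2mm]
&\st&\bm x\in\X,\ \theta\in\RR,\ \bm y(\cdot)\text{ is feasible for }\bm x\\
&&\tau(\bm\xi)\ge\max\{(\bm D\bm\xi)^\top\bm y(\bm\xi)-\theta,\,0\}\quad\forall\bm\xi\in\Xi\\
&&\bm y(\bm\xi)=\bm Y_k\bm\xi,\ \ \tau(\bm\xi)=\bm\xi^\top\bm Q_k\bm\xi\quad\forall\bm\xi\in\Xi_k\ \ \forall k\in[K].
\end{array}
\end{equation}
The paper \cite{FH} takes Voronoi cells, for which we break ties arbitrarily. It reformulates the problem as a copositive program and then restricts it to semidefinite programs. Lower bounds for \eqref{eq:pdr} therefore apply to those programs as well. Since $\tau\ge0$ and $\delta\le1$, every feasible solution of \eqref{eq:pdr} satisfies
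\begin{equation}
\label{eq:basic}
\bm c^\top\bm x+\theta+\frac1\delta\sup_{\PP'\in\mathcal P}\EE_{\PP'}[\tau(\bm\xi)]\ \ge\ \bm c^\top\bm x+\EE_\PP\big[(\bm D\bm\xi)^\top\bm y(\bm\xi)\big]\qquad\forall\PP\in\mathcal P.
\end{equation}

\subsection{The class of instances}

\begin{defi}\textup{(\cite[Definition 2]{FH}).}
An instance has complete recourse under linear decision rules if some matrix $\bm Y$ satisfies $\bm W(\bm\xi)\bm Y\bm\xi>\bm0$ componentwise for every $\bm\xi\in\Xi$.
\end{defi}

\begin{defi}\textup{(Worst-case number of cells).}
\label{def:class}
For integers $n\ge S\ge1$ and $H\ge2$, the class $\mathcal F(n,S,H)$ consists of the instances with $N_2,L\le n$ such that:
\begin{enumerate}
\item[(i)] the entries of $\bm D$ and $\bm W_\ell$ are integers in $[-H,H]$, and $\|\bm T_\ell(\bm x)\|_\infty\le H$ on $\X$, for all $\ell\in[L]$;
\item[(ii)] complete recourse under linear decision rules holds;
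\item[(iii)] for all $\bm x\in\X$ and $\bm\xi\in\Xi$, problem \eqref{eq:recourse} has an optimal solution with $\|\bm y\|_\infty\le H$.
\end{enumerate}
We let $K^\star(n,S,H)$ be the least $K$ with the following property. For every instance in $\mathcal F(n,S,H)$, every convex $\mathcal P$ and every $\delta\in(0,1]$, some partition with at most $K$ cells gives $\JP\le J^\star+\frac12$.
\end{defi}

By linear programming duality, (iii) implies sufficiently expensive recourse \cite[Definition 3]{FH}. Thus the instances in the class satisfy both recourse assumptions of \cite{FH}.

For comparison, suppose that $\bm W(\bm\xi)$ is constant, and fix $(\bm x,\theta)$. For each $\bm\xi$, some minimal face of the feasible set of \eqref{eq:recourse} is optimal. This face is the solution set of a subset of the constraints taken as equations, and its point of least Euclidean norm is linear in $\bm\xi$. Grouping the realizations by this subset and by whether the cost exceeds $\theta$ shows that $2^{n+1}$ cells suffice, even when the costs are random.

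\section{Lower Bounds on the Size of Decision Rules}
\label{sec:lower}

\subsection{The hard instances}
Fix integers $S\ge1$, $m\ge2$ and $H\ge2$. Put $M\coloneqq(S+1)m$ and $\mathcal J_i\coloneqq\{im+1,\dots,(i+1)m\}$ for $i\in[S]$. The first stage has $\X=[0,1]$ and $c=-1$. The recourse vector is $\bm y=(u,v,a_0,\dots,a_M,b_{m+1},\dots,b_M)$, and
\begin{subequations}
\label{eq:hard}
\begin{align}
Z(x,\bm\xi)\coloneqq\inf\ \ &a_M\nonumber\\
\st\ \ &v\ge(1+\zeta_1)u-x,\quad v\ge x-(1+\zeta_1)u\label{eq:hard-a}\\
&a_0\ge2v,\quad a_j\ge Ha_{j-1}\quad\forall j\in[m]\label{eq:hard-b}\\
&\zeta_ia_j\ge b_j,\quad\zeta_ib_j\ge2\zeta_ia_{j-1}-v\quad\forall j\in\mathcal J_i\ \ \forall i\in[S]\label{eq:hard-c}\\
&a_M\ge0.\label{eq:hard-d}
\end{align}
\end{subequations}
There are $N_2=(2S+1)m+3$ variables and $L=N_2+1$ constraints. The variable $v$ bounds the residual of the equation $(1+\zeta_1)u=x$. The remaining constraints turn this residual into a cost.

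\begin{proposition}
\label{prop:member}
The instance \eqref{eq:hard} belongs to $\mathcal F(n,S,H)$ for every $n\ge(2S+1)m+4$. Moreover $Z\equiv0$, so $J^\star=-1$ for every $\mathcal P$ and $\delta$.
\end{proposition}

\begin{proof}
Condition (i) is clear. Setting $u=x/(1+\zeta_1)$ and all other variables to zero is feasible, and it is optimal by \eqref{eq:hard-d}. This gives (iii) and $Z\equiv0$. For (ii), consider the linear rule
\[
u=0,\quad v=1,\quad a_0=3,\quad a_j=Ha_{j-1}+1\ \ (j\in[m]),\quad a_j=(a_{j-1}+1)^2,\ \ b_j=a_j\zeta_i-1\ \ (j\in\mathcal J_i),
\]
in which every $a_j$ is a positive constant. The entries of $\bm W(\bm\xi)\bm Y\bm\xi$ are the slacks of \eqref{eq:hard} at $x=0$. They are positive constants, except in the second constraint of \eqref{eq:hard-c}, where the slack is
\[
a_j\zeta_i^2-(2a_{j-1}+1)\zeta_i+1=\big((a_{j-1}+1)\zeta_i-1\big)^2+\zeta_i .
\]
This is positive on $[0,1]$.
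\end{proof}

The last quadratic has a negative discriminant, so it is positive on all of $\RR$. Hence even the weaker of the two semidefinite tests in \cite{FH} certifies (ii).

We now locate the realizations at which the residual is expensive. Define $\rho_i\coloneqq H^{m(m+1)^i}$ for $i=0,\dots,S$, so that $\rho_i=\rho_{i-1}^{m+1}$, and let
\[
I_i\coloneqq\left[\frac1{2\rho_{i-1}},\frac1{\rho_{i-1}}\right],\qquad\B\coloneqq\{\bm\xi\in\Xi:\zeta_i\in I_i\ \ \forall i\in[S]\}.
\]

\begin{lemma}\textup{(Amplification).}
\label{lem:amp}
If $\bm\xi\in\B$, then every feasible solution of \eqref{eq:hard} satisfies
\[
a_M\ \ge\ 2\rho_Sv\ \ge\ 2\rho_S\,|(1+\zeta_1)u-x|.
\]
\end{lemma}

\begin{proof}
The second inequality is \eqref{eq:hard-a}, and it shows that $v\ge0$. We prove $a_{(i+1)m}\ge2\rho_iv$ by induction on $i$. The case $i=0$ follows from \eqref{eq:hard-b}. Let $i\ge1$ and $j\in\mathcal J_i$, and suppose that $a_{j-1}\ge2\rho_{i-1}v$, which holds for $j=im+1$ by the induction hypothesis. Then $\zeta_ia_{j-1}\ge v$, so the second constraint of \eqref{eq:hard-c} gives $b_j\ge a_{j-1}\ge0$. The first constraint then gives $a_j\ge b_j/\zeta_i\ge\rho_{i-1}a_{j-1}$. In particular $a_j\ge2\rho_{i-1}v$, so the step can be repeated. After $m$ steps we have $a_{(i+1)m}\ge2\rho_{i-1}^{m+1}v=2\rho_iv$.
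\end{proof}

The box $\B$ has the very small probability $\UU(\B)=\prod_{i\in[S]}(2\rho_{i-1})^{-1}=2^{-S}H^{1-(m+1)^S}$. However, each parameter is used $m$ times in the chain, while the probability that it lies in its interval is paid only once. The product of gain and probability is therefore still doubly exponential:
\begin{equation}
\label{eq:gamma}
\Gamma\coloneqq2\rho_S\,\UU(\B)=2^{1-S}H^{(m-1)(m+1)^S+1}.
\end{equation}

\subsection{Piecewise polynomial decision rules}
To handle cells of arbitrary shape, we use an elementary inequality of Remez type.

\begin{lemma}
\label{lem:remez}
Let $E\subseteq[0,1]$ be a Borel set, and let $q$ be a polynomial of degree at most $r$ with $|q(-1)|=1$. Then $\int_E|q(t)|\,\mathrm dt\ge|E|\,(|E|/17)^r$.
\end{lemma}

\begin{proof}
Assume $|E|>0$. We have $|q(t)|=\prod_\omega|t-\omega|/|1+\omega|$, where $\omega$ runs over the complex roots with multiplicity. For $t\in[0,1]$ we have $|1+\omega|\le|t-\omega|+2$, so each factor is at least $\frac13\min\{|t-\omega|,1\}$. The set $\{t\in\RR:|t-\omega|<s\}$ has measure at most $2s$, and hence
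\[
\int_E\ln\min\{|t-\omega|,1\}\,\mathrm dt\ \ge\ 2\int_0^{|E|/2}\ln s\,\mathrm ds=|E|\ln\frac{|E|}{2e}.
\]
Thus the average of $\ln|q|$ over $E$ is at least $r\ln(|E|/(6e))$. Jensen's inequality and $6e<17$ give the result.
\end{proof}

The next theorem restricts only the variable $u$, and only on $\B$. All other recourse variables may adapt freely.

\begin{theorem}\textup{(Piecewise polynomial rules).}
\label{thm:poly}
Let $x\in[0,1]$, and let $\bm y(\cdot)$ be a policy for \eqref{eq:hard} that is feasible for $x$. Suppose that $\B$ has a partition into at most $K$ cells, on each of which $u(\cdot)$ is a polynomial of degree at most $d$. Then
\[
\EE_\UU[a_M(\bm\xi)]\ \ge\ \frac{x\,\Gamma}{(34H^mK)^{d+1}}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:hard-d} we may assume $x>0$. Fix $\zeta_i\in I_i$ for $i\ge2$, and let $t=\zeta_1$ vary. The cells cut $I_1$ into Borel sets $E_1,\dots,E_K$, some possibly empty. On $E_k$, the function $u$ equals a polynomial $u_k(t)$ of degree at most $d$. The polynomial $((1+t)u_k(t)-x)/x$ has degree at most $d+1$ and takes the value $-1$ at $t=-1$. Lemmas~\ref{lem:amp} and~\ref{lem:remez} and the convexity of $s\mapsto s^{d+2}$ on $[0,1]$ yield
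\[
\int_{I_1}a_M\,\mathrm dt\ \ge\ \frac{2\rho_Sx}{17^{d+1}}\sum_{k\in[K]}|E_k|^{d+2}\ \ge\ 2\rho_Sx\,|I_1|\left(\frac{|I_1|}{17K}\right)^{d+1}.
\]
Here $|I_1|/(17K)=1/(34H^mK)$. Integrating over $\zeta_2,\dots,\zeta_S$ gives the stated bound for the integral of $a_M$ over $\B$. Outside $\B$ we have $a_M\ge0$.
\end{proof}

For $m=H=2$ we have $\Gamma=2^{3^S-S+2}$, and the bound for $d=1$ becomes $x(K_S/K)^2$, where
\begin{equation}
\label{eq:KS}
K_S\coloneqq\frac{2^{(3^S-S)/2}}{68}.
\end{equation}

\begin{corollary}
\label{cor:small}
Consider \eqref{eq:hard} with $m=H=2$, any $\delta\in(0,1]$ and any $\mathcal P$ that contains $\UU$. For every partition with $K<K_S$ cells, $\JP=0$ and every optimal solution of \eqref{eq:pdr} has $x=0$. In contrast, $J^\star=-1$, and $x=0$ is the worst decision in \eqref{eq:dro}.
\end{corollary}

\begin{proof}
Setting all variables of \eqref{eq:pdr} to zero gives the value $0$. By \eqref{eq:basic} and Theorem~\ref{thm:poly}, a feasible solution with $x>0$ has value at least $-x+x(K_S/K)^2>0$. The objective of \eqref{eq:dro} equals $-x$.
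\end{proof}

Table~\ref{tab} evaluates the threshold. Raising the degree does not lead to rules of polynomial size either. For $m=H=2$ and $x=1$, an expected cost of at most $1$ requires $(d+1)\log(136K)\ge3^S-S+2$.

\begin{table}[t]
\centering
\begin{tabular}{|c|rrr|}\hline
$S$&Recourse variables&Constraints&$K_S$\\\hline
3&17&18&$60$\\
4&21&22&$5.7\times10^{9}$\\
5&25&26&$9.7\times10^{33}$\\
6&29&30&$9.7\times10^{106}$\\\hline
\end{tabular}
\caption{The size of the instance \eqref{eq:hard} for $m=H=2$, and the threshold \eqref{eq:KS} rounded down.}
\label{tab}
\end{table}

\subsection{Mixed-integer convex approximations}
A decision rule need not list its cells. It may be computed by a network, or by solving a simpler conservative model once $\bm\xi$ is known. The following notion covers both ReLU networks and conservative models with a constant recourse matrix.

\begin{defi}
A mixed-integer convex inner approximation of \eqref{eq:recourse} at $\bm x$, with $\nu$ integer variables, is a set
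\[
\mathcal G=\left\{(\bm\xi,\bm y)\in\Xi\times\RR^{N_2}:\ \exists\,\bm s\in\RR^p,\ \bm z\in\ZZ^\nu\text{ with }(\bm\xi,\bm y,\bm s,\bm z)\in\mathcal C\right\}
\]
whose points all satisfy the constraints of \eqref{eq:recourse}. Here $p$ is arbitrary and $\mathcal C$ is any convex set.
\end{defi}

\begin{theorem}\textup{(Succinct rules).}
\label{thm:micp}
Let $\mathcal G$ be such an approximation of \eqref{eq:hard} at $x=1$. Every policy whose graph lies in $\mathcal G$ satisfies
\[
\EE_\UU[a_M(\bm\xi)]\ \ge\ \frac{\Gamma}{(57H^m2^\nu)^2}.
\]
In particular, for $m=H=2$, an expected cost of at most $1$ requires $\nu\ge(3^S-S)/2-7$.
\end{theorem}

\begin{proof}
Fix $\zeta_i\in I_i$ for $i\ge2$. Let $A$ be the average of $a_M$ over $t=\zeta_1\in I_1$, and suppose that it is finite. The set $E=\{t\in I_1:a_M\le2A\}$ has measure at least $|I_1|/2$. Put $\sigma=|I_1|/(5\cdot2^\nu)$. Then $2^\nu$ intervals of radius $\sigma$ cannot cover $E$, so $E$ contains $2^\nu+1$ points at mutual distances of at least $\sigma$.

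Lift the corresponding points of the graph to $\mathcal C$. Two of the lifts, say those at $t_1$ and $t_2$, have integer parts that agree modulo $2$. Their midpoint lies in $\mathcal C$ and has an integral $\bm z$. It therefore gives a feasible solution of \eqref{eq:hard} at $t_3=(t_1+t_2)/2$, with $a_M\le2A$ and $u_3=(u_1+u_2)/2$, where $u_j$ denotes the $u$-component at $t_j$.

Let $\varphi(t)=1/(1+t)$. Lemma~\ref{lem:amp} gives $|u_j-\varphi(t_j)|\le A/\rho_S$ for $j=1,2,3$. Since $\varphi''\ge1$ on $[0,\frac14]\supseteq I_1$,
\[
\frac{\sigma^2}8\ \le\ \frac{\varphi(t_1)+\varphi(t_2)}2-\varphi(t_3)\ \le\ \frac{2A}{\rho_S}.
\]
As $\sigma=1/(10H^m2^\nu)$ and $3200<57^2$, we obtain $A\ge2\rho_S(57H^m2^\nu)^{-2}$. Integration over $\zeta_2,\dots,\zeta_S$ proves the first claim. The second follows from $\Gamma=2^{3^S-S+2}$ and $\log228<8$.
\end{proof}

Over a bounded domain, the graph of a ReLU network has a mixed-integer linear description with one binary variable per hidden unit. For $m=H=2$, a network policy of any depth that is feasible for $x=1$ and has expected cost at most $1$ thus needs at least $(3^S-S)/2-7$ hidden units.

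\section{Out-of-Sample Performance}
\label{sec:samples}

We now turn to the data-driven ambiguity set of \cite[Definition 1]{FH}. Let $\hat\PP$ be the empirical distribution of $N$ samples, let $\hat p_k=\hat\PP(\Xi_k)$, and let $\hat\PP_k$ be its conditional distribution on $\Xi_k$. The set $\mathcal P$ consists of the mixtures $\sum_kp_k\PP_k$, with $\PP_k(\Xi_k)=1$, such that
\begin{equation}
\label{eq:amb}
\sum_{k\in[K]}\frac{(p_k-\hat p_k)^2}{p_k}\le\gamma,\qquad\left\|\EE_{\PP_k}[\bm\xi\bm\xi^\top]-\EE_{\hat\PP_k}[\bm\xi\bm\xi^\top]\right\|_F\le\epsilon_k\quad\forall k:\hat p_k>0,
\end{equation}
where $0/0=0$. The definition in \cite{FH} presupposes a sample in every cell, which already forces $N\ge K$. We also allow cells without samples and leave their conditional distributions unrestricted. The radius prescribed in \cite[Theorem 2]{FH} satisfies $\gamma\ge(K-1)/N$, and the guarantee there is derived from the event that $\mathcal P$ contains the true distribution.

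Take $S\ge2$, $m=H=2$ and $\delta=1$. We add one variable $w$ to \eqref{eq:hard} and define
\begin{equation}
\label{eq:hard2}
Z(x,\bm\xi)\coloneqq\inf\left\{a_M+w:\ \text{\eqref{eq:hard-a}--\eqref{eq:hard-d}},\ \ w\ge0,\ \ w\ge x(4-16\zeta_S)\right\}.
\end{equation}
Extending the rule of Proposition~\ref{prop:member} by $w=1$ shows that complete recourse under linear decision rules persists. We have $Z(x,\bm\xi)=xf(\bm\xi)$, where $f(\bm\xi)\coloneqq\max\{4-16\zeta_S,0\}$. Let the true distribution be $\UU$. Since $\EE_\UU[f]=\frac12$, the true cost of $x$ is $-x/2$. The best decision is $x=1$ and the worst is $x=0$.

\begin{theorem}\textup{(Sample size).}
\label{thm:samples}
Consider the instance \eqref{eq:hard2} with $N<K_S$ samples. Choose any partition, any $\epsilon_k\ge0$ and any $\gamma\ge(K-1)/N$, all of which may depend on the samples. If the ambiguity set \eqref{eq:amb} contains $\UU$, then every optimal solution of \eqref{eq:pdr} has $x=0$. In contrast, for every $N$, the sample average approximation with $N$ independent samples from $\UU$ returns $x=1$ with probability at least $1-e^{-N/32}$.
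\end{theorem}

\begin{proof}
The zero solution of \eqref{eq:pdr} has value $0$. Consider a feasible solution with $x>0$. By \eqref{eq:basic}, it suffices to find $\PP\in\mathcal P$ with $\EE_\PP[a_M+w]>x$.

If at most $N$ cells meet $\B$, then Theorem~\ref{thm:poly} gives $\EE_\UU[a_M]\ge x(K_S/N)^2>x$, and we take $\PP=\UU$.

If more than $N$ cells meet $\B$, then $\gamma\ge1$, and some cell without samples contains a point $\bm\xi^\circ\in\B$. Let $\PP$ be the equal mixture of $\hat\PP$ and the point mass at $\bm\xi^\circ$. It has the empirical conditional distribution on every cell that contains samples. Its $\chi^2$-distance in \eqref{eq:amb} is $\frac12+\sum_k\hat p_k/2=1$. Hence $\PP\in\mathcal P$. Since $\zeta^\circ_S\le1/\rho_1=1/64$, we obtain $\EE_\PP[a_M+w]\ge\frac12xf(\bm\xi^\circ)\ge\frac{15}8x>x$.

The sample average approximation minimizes $x(\EE_{\hat\PP}[f]-1)$. As $0\le f\le4$ and $\EE_\UU[f]=\frac12$, Hoeffding's inequality bounds the probability of $\EE_{\hat\PP}[f]\ge1$ by $e^{-N/32}$.
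\end{proof}

Theorem~\ref{thm:samples} is consistent with the guarantee of \cite{FH}, because the value $0$ does bound the true cost of $x=0$. It shows that this guarantee cannot be strengthened to near-optimality with a singly exponential sample size. Covering the true distribution is not by itself the obstacle. Since $f$ is $16$-Lipschitz, every distribution in a type-1 Wasserstein ball of radius $1/128$ that contains $\UU$ has $\EE[f]\le\frac34$. The exact problem \eqref{eq:dro} over such a ball returns $x=1$.

\section{A Matching Upper Bound}
\label{sec:upper}

The upper bound depends on the instance through the following quantity.

\begin{defi}\textup{(Recourse margin).}
The margin of a recourse matrix is
\[
\mu\coloneqq\min_{\bm\xi\in\Xi}\ \max_{\|\bm y\|_\infty\le1}\ \min_{\ell\in[L]}\ (\bm W_\ell\bm\xi)^\top\bm y .
\]
\end{defi}

For instances in $\mathcal F(n,S,H)$, condition (ii) and the compactness of $\Xi$ give $\mu>0$, while condition (i) gives $\mu\le2nSH$. The next proposition makes the constants explicit in a standard argument based on strict feasibility; compare \cite[Theorem 1]{RWH}.

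\begin{proposition}
\label{prop:grid}
Take an instance in $\mathcal F(n,S,H)$ and $\eta\in(0,1]$. Divide $\Xi$ into $g^S$ congruent cubes, where $g=\lceil16n^2S^2H^3/(\eta\mu)\rceil$. These cubes are the Voronoi cells of their centers, and they give $\JP\le J^\star+\eta$ for every convex $\mathcal P$ and every $\delta\in(0,1]$.
\end{proposition}

\begin{proof}
Fix $\bm x\in\X$. The function $Z(\bm x,\cdot)$ is semialgebraic, and it is bounded by (iii). Let $Z_k$ be its infimum over the $k$th closed cube, and choose $\bm\xi_k$ in this cube with $Z(\bm x,\bm\xi_k)\le Z_k+\eta/2$. Let $\bm y_k^\star$ be optimal at $\bm\xi_k$ with $\|\bm y_k^\star\|_\infty\le H$. Let $\bar{\bm y}_k$ satisfy $\|\bar{\bm y}_k\|_\infty\le1$ and $\bm W(\bm\xi_k)\bar{\bm y}_k\ge\mu\mathbf e$. On the cube we use the constant rule
\[
\bm y_k\coloneqq\bm y_k^\star+\beta\bar{\bm y}_k,\qquad\beta\coloneqq\frac\eta{8nSH}.
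\]
At $\bm\xi_k$ every constraint has slack at least $\beta\mu$, and the cost is at most $Z(\bm x,\bm\xi_k)+2nSH\beta$.

Within the cube, each entry of $\bm W(\bm\xi)$ and $\bm D\bm\xi$ and each right-hand side varies by at most $SH/g$. Since $\|\bm y_k\|_1+1\le n(H+1)+1\le2nH$, the slacks and the cost vary by at most $2nSH^2/g\le\beta\mu$. Hence $\bm y_k$ is feasible on the whole cube, with cost at most $Z_k+\eta/2+4nSH\beta=Z_k+\eta$.

For any $\theta\in\RR$, this policy is feasible in \eqref{eq:pdr} together with the threshold $\theta+\eta$ and the constants $\tau=\max\{Z_k-\theta,0\}$. Therefore
\[
\JP\le\eta+\bm c^\top\bm x+\inf_\theta\sup_{\PP\in\mathcal P}\left\{\theta+\tfrac1\delta\EE_\PP[\max\{Z(\bm x,\bm\xi)-\theta,0\}]\right\}.
\]
The expression in braces is affine in $\PP$, and it is convex and continuous in $\theta$. We may restrict $\theta$ to a compact interval containing the range of $Z(\bm x,\cdot)$. The minimax theorem \cite{KyFan} then lets us exchange the infimum and the supremum. Taking the infimum over $\bm x$ finishes the proof.
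\end{proof}

Thus a doubly exponential number of cells can be needed only when the margin is doubly exponentially small. For example, if every constraint has its own penalized slack variable with unit coefficient, then $\mu\ge1$ and the bound is singly exponential. It remains to determine how small a positive margin can be.

\begin{proposition}\textup{(Separation bound for the margin).}
\label{prop:margin}
Let $S,N_2,L\le n$ and $H\ge2$, and let the matrices $\bm W_\ell$ have integer entries in $[-H,H]$. If $\mu>0$, then
\[
\log\frac1\mu\ \le\ 54\,n\,2^S\binom{2n}S\log(nH).
\]
\end{proposition}

\begin{proof}
The proof is given in Appendix~\ref{app}.
\end{proof}

The instance \eqref{eq:hard} shows that the order $(n/S)^{S+1}$ is correct, up to a constant in the base. At $\bm\xi\in\B$, a vector with $\|\bm y\|_\infty\le1$ and $\bm W(\bm\xi)\bm y\ge\mu\mathbf e$ is feasible for $x=0$ and has $v\ge\mu$. Lemma~\ref{lem:amp} then gives $1\ge2\rho_S\mu$, so $\log(1/\mu)\ge m(m+1)^S\log H$. We can now combine the two sides.

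\begin{theorem}\textup{(Worst-case number of cells).}
\label{thm:main}
For all integers $S\ge1$, $n\ge30S$ and $H\ge2$,
\[
\left(\frac n{8S}\right)^{S+1}\log H\ \le\ \log K^\star(n,S,H)\ \le\ \left(\frac{33n}S\right)^{S+1}\log(nH).
\]
One instance gives the lower bound for all partitions, all $\delta$ and all $\mathcal P$ containing $\UU$. A cubic Voronoi grid gives the upper bound.
\end{theorem}

\begin{proof}
For the lower bound, take \eqref{eq:hard} with $m=\lfloor(n-4)/(2S+1)\rfloor$. It belongs to $\mathcal F(n,S,H)$ by Proposition~\ref{prop:member}. From $n\ge30S$ we get $m\ge8$ and $m+1\ge(n-3)/(2S+1)\ge3n/(10S)$. By \eqref{eq:basic} and Theorem~\ref{thm:poly},
\[
\JP\ge\min\left\{0,\ \Gamma(34H^mK)^{-2}-1\right\}.
\]
Since $J^\star=-1$, an error of at most $\frac12$ requires $(34H^mK)^2\ge2\Gamma$. Using \eqref{eq:gamma}, $2\log34<11$ and $\log H\ge1$, we find
\[
2\log K\ge\left[(m-1)(m+1)^S-(2m+S+8)\right]\log H.
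\]
For $m\ge8$ we have $m-1\ge\frac79(m+1)$ and $2m+S+8\le\frac13(m+1)^{S+1}$. Hence
\[
\log K\ge\frac29\left(\frac{3n}{10S}\right)^{S+1}\log H\ge\left(\frac n{8S}\right)^{S+1}\log H,
\]
where the last step uses $(12/5)^{S+1}\ge9/2$.

For the upper bound, apply Proposition~\ref{prop:grid} with $\eta=\frac12$. Since $\mu\le2nSH$, we have $g\le64n^2S^2H^3/\mu\le(nH)^9/\mu$. Proposition~\ref{prop:margin} and $\binom{2n}S\le(2en/S)^S$ give
\[
\log g^S\le60\,nS\,2^S\binom{2n}S\log(nH)\le60S^2(4e)^S\left(\frac nS\right)^{S+1}\log(nH).
\]
Finally, $S^2\le3^S/2$ and $4e<11$ imply $60S^2(4e)^S\le33^{S+1}$.
\end{proof}

For fixed $S$ and $H\ge n$, the theorem gives $\log K^\star=\Theta(n^{S+1}\log H)$. Each additional random parameter thus multiplies the logarithm of the number of cells by a factor of order $n$. For $n=30S$ and $H=2$, it gives $K^\star=2^{2^{\Theta(S)}}$.

\section{Conclusion}
\label{sec:conclusion}
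Complete recourse under linear decision rules makes piecewise linear rules feasible, but it does not make them accurate at a reasonable size. For instances with bounded integer data and bounded optimal recourse, the worst-case number of cells is doubly exponential in the number of random parameters, and no choice of partition avoids this. The barrier extends to the sample size of the scheme in \cite{FH} at its theoretical radius. A general guarantee of near-optimality with singly exponential size therefore needs a further assumption, such as a lower bound on the recourse margin.

Two questions remain. First, our hard instances are solved exactly by one rational rule, and we do not know how large piecewise rational rules of low degree must be in general. Second, we have treated two stages only. It would be useful to know how the exponent in Theorem~\ref{thm:main} changes when the parameters are revealed over several stages.

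\appendix

\section{Proofs}
\label{app}

To prove Proposition~\ref{prop:margin}, we write $\mu$ as a limit of values of an integer polynomial at nondegenerate, nearly stationary points. A resultant then yields an integer polynomial in one variable that vanishes at $\mu$ and has controlled coefficients.

\subsection{Auxiliary results}

We use the following facts about sparse resultants. Mixed volumes are normalized so that $r$ copies of the unit simplex in $\RR^r$ have mixed volume $1$.

\begin{lemma}\textup{(\cite[Corollary 1.1]{Sturmfels}, \cite[Corollary 2.4]{PS}, \cite[Theorem 1.1]{Sombra}).}
\label{lem:res}
Let $\A_0,\dots,\A_r\subset\ZZ_+^r$ be finite sets that each contain $\bm0$ and together generate $\ZZ^r$. Suppose that any $k\le r$ of them span a space of dimension at least $k$. Then there is a nonzero integer polynomial $\Res$ in the coefficients of polynomials $f_0,\dots,f_r$ with exponents in $\A_0,\dots,\A_r$ such that:
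\begin{enumerate}
\item[(i)] $\Res$ vanishes whenever $f_0,\dots,f_r$ have a common zero in $\mathbb C^r$;
\item[(ii)] $\Res$ is homogeneous in the coefficients of $f_i$, and its degree $\Delta_i$ is the mixed volume of the convex hulls of the sets $\A_j$, $j\ne i$;
\item[(iii)] its coefficients have absolute value at most $\prod_i(\#\A_i)^{\Delta_i}$.
\end{enumerate}
\end{lemma}

Property (i) is usually stated for zeros with no vanishing coordinate. The general case follows by continuity, since we can move the zero slightly and adjust the constant terms.

Call a polynomial \emph{tri-affine of format} $(s_1,s_2,s_3)$ if its variables form three groups of these sizes and it has degree at most one in each group.

\begin{lemma}
\label{lem:stationary}
In the setting of Proposition~\ref{prop:margin}, suppose that $0<\mu<1$. Then there are a tri-affine integer polynomial $G$ in $r=s_1+s_2+s_3\ge1$ variables, with
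\[
s_1\le S,\qquad s_2\le n-1,\qquad s_3\le n,\qquad\|G\|_1\le4n^3H,
\]
and a set $\mathcal V\subseteq\RR^r$ that is not Lebesgue null, with the following property. For each $\bm\psi\in\mathcal V$ there are sequences $\varepsilon_j\downarrow0$ and $\bm t_j\in\RR^r$ such that
\begin{equation}
\label{eq:seq}
\nabla G(\bm t_j)=\varepsilon_j\bm\psi,\qquad\det\nabla^2G(\bm t_j)\ne0,\qquad G(\bm t_j)\to\mu.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda$ be the probability simplex in $\RR^L$. Put $\mathcal Q_1=[0,1]^S\times\Lambda$, $\mathcal Q_2=[-1,1]^{N_2}$ and $\mathcal Q=\mathcal Q_1\times\mathcal Q_2$. Write $\bm p=(\bm\zeta,\bm\lambda)$, $\bm w=(\bm p,\bm y)$ and $F(\bm w)=\bm\lambda^\top\bm W(\bm\xi)\bm y$. For a vector $\bm h$, define
\[
F_{\bm h}(\bm w)=F(\bm w)-\bm h^\top\bm w,\qquad\mu(\bm h)=\min_{\bm p\in\mathcal Q_1}\max_{\bm y\in\mathcal Q_2}F_{\bm h}(\bm p,\bm y).
\]
The minimax theorem in $(\bm\lambda,\bm y)$ gives $\mu(\bm0)=\mu$. Since $\|\bm w\|_\infty\le1$ on $\mathcal Q$, we have $|\mu(\bm h)-\mu|\le\|\bm h\|_1$.

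\emph{Step 1: a stationary point.} Let $\bm p^\star$ attain the minimum, and let $V$ be the direction space of the smallest face of $\mathcal Q_1$ containing it. Let $\mathcal Y$ be the set of maximizers of $F_{\bm h}(\bm p^\star,\cdot)$ over $\mathcal Q_2$. Because $F_{\bm h}$ is affine in $\bm y$, the projections onto $V$ of the vectors $\nabla_{\bm p}F_{\bm h}(\bm p^\star,\bm y)$, $\bm y\in\mathcal Y$, form a compact convex set. If this set did not contain $\bm0$, some direction in $V$ would have a negative inner product with all its elements. By Danskin's theorem, this feasible direction would decrease $\max_{\bm y}F_{\bm h}(\cdot,\bm y)$, contradicting the choice of $\bm p^\star$.

Hence the projection vanishes for some $\bm y^\star\in\mathcal Y$. Moreover, the affine function $F_{\bm h}(\bm p^\star,\cdot)$ is constant on the smallest face of $\mathcal Q_2$ containing its maximizer $\bm y^\star$. Thus $\bm w(\bm h)\coloneqq(\bm p^\star,\bm y^\star)$ is a stationary point of $F_{\bm h}$ on the affine hull of the smallest face $\Phi(\bm h)$ of $\mathcal Q$ containing it. Since $F_{\bm h}(\bm w(\bm h))=\mu(\bm h)$, we also have $|F(\bm w(\bm h))-\mu|\le2\|\bm h\|_1$.

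\emph{Step 2: coordinates on a face.} A face $\Phi$ of $\mathcal Q$ fixes some $\zeta_i$ at $0$ or $1$, some $\lambda_\ell$ at $0$, and some $y_j$ at $\pm1$. Eliminate one of the remaining $\lambda_\ell$ through $\mathbf e^\top\bm\lambda=1$, and let $\bm t$ collect the free coordinates. This parametrizes the affine hull of $\Phi$ as $\bm w=\bm w_\Phi+\bm A_\Phi\bm t$, with $\bm A_\Phi$ injective. The polynomial $G_\Phi(\bm t)=F(\bm w_\Phi+\bm A_\Phi\bm t)$ has integer coefficients and is tri-affine with the required format. Each polynomial $(\bm W_\ell\bm\xi)^\top\bm y$ has norm at most $N_2(S+1)H$, so $\|G_\Phi\|_1\le2LN_2(S+1)H\le4n^3H$. If $\Phi=\Phi(\bm h)$, the coordinates $\bm t$ of $\bm w(\bm h)$ satisfy
\begin{equation}
\label{eq:face}
\nabla G_\Phi(\bm t)=\bm A_\Phi^\top\bm h,\qquad|G_\Phi(\bm t)-\mu|\le2\|\bm h\|_1.
\end{equation}

\emph{Step 3: choosing one face.} For each face of positive dimension, the critical values of the map $\nabla G_\Phi$ form a null set by Sard's theorem, and $\bm A_\Phi^\top$ is surjective. So, for almost every $\bm h$, the vector $\bm A_\Phi^\top\bm h/j$ is a regular value of $\nabla G_\Phi$ for all these faces and all integers $j\ge1$. For each such $\bm h$, some face occurs infinitely often in the sequence $\Phi(\bm h/j)$. There are finitely many faces, so one face $\Phi$ does so for a set $\mathcal H$ of such vectors $\bm h$ that is not null.

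This face is not a vertex. Otherwise $G_\Phi$ would be an integer constant, and \eqref{eq:face} would force it to equal $\mu\in(0,1)$. Set $G=G_\Phi$ and $\mathcal V=\bm A_\Phi^\top\mathcal H$. The set $\mathcal V$ is not null, because the preimage of a null set under a surjective linear map is null. Applying \eqref{eq:face} to $\bm h/j$ along the indices with $\Phi(\bm h/j)=\Phi$ gives \eqref{eq:seq}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:margin}}

\begin{proof}
We may assume $\mu<1$. Take $G$ and $\mathcal V$ from Lemma~\ref{lem:stationary}. Let $\A_0$ be the set of exponents of all monomials with degree at most one in each group. For $i\in[r]$, let $\A_i\subseteq\A_0$ consist of those with degree zero in the group of $t_i$. Then $G$ has its exponents in $\A_0$, and $\partial_iG$ has its exponents in $\A_i$. Each set has at most $(s_1+1)(s_2+1)(s_3+1)\le4n^3$ elements.

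\emph{Step 1: the resultant and its degree.} All the sets contain $\bm0$, and $\A_0$ contains every unit vector. By \eqref{eq:seq}, the Hessian of $G$ is nonsingular at some point. Any $k$ of its rows there have nonzero entries in at least $k$ columns, so any $k$ of $\A_1,\dots,\A_r$ together contain at least $k$ unit vectors. Thus Lemma~\ref{lem:res} applies.

Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the unit simplices in the coordinate subspaces of the three groups. The convex hull of $\A_0$ is $\Sigma_1+\Sigma_2+\Sigma_3$. For $i\ge1$, the convex hull of $\A_i$ is the same sum without the simplex of the group of $t_i$. A list of $r$ of these simplices has mixed volume $1$ if each $\Sigma_l$ appears exactly $s_l$ times, and $0$ otherwise. By multilinearity, $\Delta_i$ counts the ways of choosing one summand for each $\A_j$, $j\ne i$, with these multiplicities.

At most $s_2+s_3+1\le2n$ of the sets offer $\Sigma_1$. After we decide which $s_1$ of them choose it, only $\A_0$ and the $s_1$ sets indexed by the first group can have a choice left, each between $\Sigma_2$ and $\Sigma_3$. Since $s_1\le S\le n$ and $r+1\le3n$,
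\begin{equation}
\label{eq:deg}
\Delta\coloneqq\sum_{i=0}^r\Delta_i\ \le\ (r+1)\,2^{s_1+1}\binom{2n}{s_1}\ \le\ 6n\,2^S\binom{2n}S.
\end{equation}

\emph{Step 2: a deformation.} Let $\phi_i$ be a polynomial with exponents in $\A_i$ and indeterminate coefficients, and collect all these coefficients in $\bm\phi$. Define the integer polynomial
\[
R(z,\bm\psi,\bm\phi)\coloneqq\Res\big(G-z+\phi_0,\ \partial_1G-\psi_1+\phi_1,\ \dots,\ \partial_rG-\psi_r+\phi_r\big).
\]
It is nonzero, because $R(0,\bm0,\cdot)$ is a translate of $\Res$. By Lemma~\ref{lem:res}, $\Res$ has at most $(4n^3)^\Delta$ monomials, each with a coefficient of absolute value at most $(4n^3)^\Delta$. To form $R$, each variable of $\Res$ is replaced with an affine polynomial of norm at most $4n^3H+2\le6n^3H$. As $H\ge2$,
\begin{equation}
\label{eq:height}
\|R\|_1\le(96n^9H)^\Delta\le(nH)^{9\Delta}.
\end{equation}

\emph{Step 3: removing the deformation.} Let $R_1$ be the sum of the terms of $R$ with the lowest total degree in $\bm\phi$. Let $R_2$ be the sum of the terms of $R_1$ with the lowest total degree in $\bm\psi$. Both are nonzero.

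Fix $\bm\psi\in\mathcal V$ with its sequences from \eqref{eq:seq}, an index $j$, and a real vector $\bm\phi$. By the implicit function theorem, for small $\kappa$ the system
\[
\partial_iG(\bm t)-\varepsilon_j\psi_i+\kappa\phi_i(\bm t)=0\qquad\forall i\in[r]
\]
has a solution $\bm t(\kappa)$ that tends to $\bm t_j$ as $\kappa\to0$. Put $z(\kappa)=G(\bm t(\kappa))+\kappa\phi_0(\bm t(\kappa))$. Lemma~\ref{lem:res}(i) gives $R(z(\kappa),\varepsilon_j\bm\psi,\kappa\bm\phi)=0$. Divide by $\kappa$ raised to the degree of $R_1$ in $\bm\phi$, and let $\kappa\to0$. This yields $R_1(G(\bm t_j),\varepsilon_j\bm\psi,\bm\phi)=0$. Next divide by $\varepsilon_j$ raised to the degree of $R_2$ in $\bm\psi$, and let $j\to\infty$. This yields
\[
R_2(\mu,\bm\psi,\bm\phi)=0\qquad\text{for all }\bm\psi\in\mathcal V\text{ and all real }\bm\phi.
\]
Since $\mathcal V$ is not null, $R_2(\mu,\cdot,\cdot)$ is the zero polynomial.

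\emph{Step 4: the bound.} View $R_2$ as a polynomial in $(\bm\psi,\bm\phi)$, and let $P\in\ZZ[z]$ be one of its nonzero coefficients. Then $P(\mu)=0$ and $\|P\|_1\le\|R\|_1$. Since $\mu>0$, we may divide $P$ by a power of $z$ and assume $P(0)\ne0$. From $0<\mu<1$ we get
\[
1\le|P(0)|=|P(0)-P(\mu)|\le\mu\|P\|_1.
\]
Together with \eqref{eq:deg} and \eqref{eq:height}, this gives $\log(1/\mu)\le9\Delta\log(nH)\le54\,n\,2^S\binom{2n}S\log(nH)$.
\end{proof}

\end{document}
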